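# The Cost of Reasoning with Approximate Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the semi-graphoid rules can magnify the errors of entropy-based approximate independence statements. For $n\ge 11$ attributes with unrestricted finite value sets, the worst factor lies between $2^{2^{n-10}-2}$ and $2^{2^n-2}$. It remains doubly exponential for binary attributes. For unrestricted value sets, it is doubly exponential even if all premises come from two Bayesian networks with at most two parents per node, one of which fits the data exactly.

## 1 Introduction

Conditional independence statements extracted from data hold only approximately, and their errors can be measured by conditional mutual information. Ślęzak [11] established two facts about this measure. First, if a directed acyclic graph (DAG) overestimates the entropy of the data by $\delta$, then each statement read from it by d-separation has error at most $\delta$. Second, three of the semi-graphoid rules do not increase the error, and the fourth at most doubles it. He concluded that approximate semi-graphoid inference can be regarded as dynamically stable.

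The second fact concerns a single step. To trust a derived statement, one needs to bound its true error by the errors of the premises. Kenig and Suciu [6] call this the relaxation problem. The factor needed is at most $n/2$ if all premises are saturated, or if all are marginal ([5]). Some valid implications admit no factor at all, but these do not follow from the Shannon inequalities ([4,6]). For those which do, [6] gives the upper bound $(2^n)!$ and the lower bound $3$, and leaves the true value open. Derivations can be exponentially long ([9]), but length alone does not force any error to grow.

We show that the answer is $2^{\Theta(2^n)}$. The lower bound is attained by semi-graphoid derivations and actual data tables, so neither better bookkeeping nor new information inequalities can improve on it. We also show that Ślęzak's guarantee for one network breaks down as soon as a second one is consulted. Li [8] proved that exact implication from two networks is undecidable. Our result concerns the conclusions that the standard rules do derive.

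After recalling the basic notions in Section 2, we state the general bounds in Section 3 and prove them in Section 4. The tables used there have very large value sets, so in Section 5 we give a different construction with binary attributes. In Section 6 we consider pairs of networks, again with large value sets. Section 7 contains the proof of the result on such pairs, and Section 8 concludes the paper.

## 2 Entropy in Data

A data table $\mathbf A=(U,A)$ consists of a finite set $U$ of objects and a set $A$ of $n$ attributes, which are functions on $U$. We treat attributes as random variables under the uniform distribution on $U$. We write $H(B)$ for the entropy of $B\subseteq A$ in bits. Juxtaposition of sets or attributes denotes union.

**Definition 1.** A *statement* is an expression $\sigma=(X\perp Z\mid Y)$, for disjoint $X,Y,Z\subseteq A$. Its *error* is

$$I(\sigma)=H(XY)+H(YZ)-H(XYZ)-H(Y). \tag{1}$$

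For a set $\Sigma$ of statements, we put $I(\Sigma)=\sum_{\sigma\in\Sigma}I(\sigma)$.

A statement holds exactly iff its error is zero. It holds $(H,\varepsilon)$-approximately in the sense of [11] iff its error is at most $-\log_2(1-\varepsilon)$.

Only ratios of errors will matter, because errors can be scaled down by any rational $p\in(0,1)$. To do this, replicate the objects and add copies of one constant row, until the original rows form a fraction $p$ of the table. Then add an attribute marking those rows, and include it in every conditioning set.

A table is *linear* if $U$ is a vector space over $\mathbb F_2$ and the attributes are linear maps. Any family of linear functions of independent random bits defines such a table.

## 3 Approximate Inference

**Definition 2.** We write $\Sigma\vdash\tau$ iff $\tau$ follows from $\Sigma$ by the semi-graphoid rules ([10]):

- *Symmetry:* $X\perp Z\mid Y$ gives $Z\perp X\mid Y$.
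- *Decomposition:* $X\perp ZW\mid Y$ gives $X\perp Z\mid Y$.
- *Weak union:* $X\perp ZW\mid Y$ gives $X\perp W\mid YZ$.
- *Contraction:* $X\perp Z\mid Y$ and $X\perp W\mid YZ$ give $X\perp ZW\mid Y$.

We use symmetry without mention.

**Proposition 1.** *The following rules are derivable.*

*(a) $X\perp Z\mid Y$ and $X'\perp Z\mid XY$ give $X'\perp Z\mid Y$.*

*(b) Given $XZ\perp W\mid Y$, each of $X\perp Z\mid Y$ and $X\perp Z\mid YW$ gives the other.*

*(c) $X\perp Z$, $X'\perp Z'$ and $XZ\perp X'Z'$ give $XX'\perp ZZ'$.*

*(d) $Z\perp YX$, $Z\perp YX'$ and $X'\perp X\mid YZ$ give $Z\perp YXX'$.*

*Proof.* Rule (a) is contraction followed by decomposition.

In (b), contract $X\perp Z\mid Y$ with $X\perp W\mid YZ$ and apply weak union. The converse follows from $W\perp X\mid Y$ and (a).

In (c), the third premise gives $X\perp Z'\mid Z$ and $X'\perp XZ\mid Z'$. Contraction gives $X\perp ZZ'$ and $X'\perp XZZ'$. Hence $X'\perp ZZ'\mid X$, and we contract again.

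In (d), contract $X'\perp Z\mid Y$ with the third premise. Weak union gives $X'\perp Z\mid YX$, which we contract with the first premise. ∎

A *polymatroid* is a monotone submodular function $h$ on the subsets of $A$, with $h(\emptyset)=0$. Entropy is an example. We define $I_h$ by (1), with $h$ in place of $H$. An implication from $\Sigma$ to $\tau$ is of *Shannon type* iff $I_h(\Sigma)=0$ forces $I_h(\tau)=0$ for every polymatroid. By the chain rule, this is so whenever $\Sigma\vdash\tau$.

**Definition 3.** The *loss factor* $\lambda(n)$ is the least number such that

$$I(\tau)\le\lambda(n)\,I(\Sigma)$$

for all tables with $n$ attributes and all $\Sigma\vdash\tau$. We define $\lambda^*(n)$ in the same way for all polymatroids and all Shannon-type implications.

The quantity $\lambda^*(n)$ is the one asked about in [6]. Overlapping sets $X,Y,Z$ are allowed there, which affects neither of our bounds.

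**Theorem 1.** *For every $n\ge 11$,*

$$2^{\,2^{n-10}-2}\le\lambda(n)\le\lambda^*(n)\le 2^{\,2^n-2}. \tag{2}$$

*The lower bound is attained by a linear table in which one premise has error $1$ and all other premises hold exactly.*

Decompose the entropy function of this table into extreme rays of the polymatroid cone. One of them must have at least the same ratio $I_h(\tau)/I_h(\Sigma)$. So the cone has an extreme ray whose smallest integer generator has a coordinate of at least $2^{2^{n-10}-2}$. The same bound applies to the multiplier needed in testing implication by structural imsets ([12]).

The lower bound comes from repeating the following step.

**Proposition 2.** *The five statements*

$$a\perp b'cuv\mid b,\quad c\perp b'\mid au,\quad u\perp b',\quad a'\perp b'\mid acv,\quad v\perp b'\mid c, \tag{3}$$

*together with $a\perp b$, give $a'\perp b'$. For independent uniform $r,r',r''\in\mathbb F_2^w$, they hold exactly if*

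$$a=b=r,\quad a'=b'=(r',r''),\quad c=r',\quad u=r+r',\quad v=r+r''. \tag{4}$$

*In this case $a\perp b$ has error $w$, and $a'\perp b'$ has error $2w$.*

*Proof.* We use Proposition 1(a) repeatedly. The first statement and $a\perp b$ give $a\perp b'cuv$, so $a\perp b'\mid u$ and $a\perp b'\mid cv$. The former gives $c\perp b'\mid u$ and then $c\perp b'$. The latter gives $a'\perp b'\mid cv$ and then $a'\perp b'\mid c$. Together these give $a'\perp b'$.

Under (4), the left side of the first, second and fourth statements is determined by the conditioning set. The other two hold because each of $u,v$ is independent of $(r',r'')$. ∎

The derivation remains valid if a fixed set of other attributes is added to all conditioning sets. We call such a set a *context*.

## 4 Proof of Theorem 1

*Proof.* **Upper bound.** We use a standard determinant estimate (cf. [2]). Polymatroids form a pointed cone in dimension $N=2^n-1$. It is defined by inequalities with at most four nonzero coefficients, all equal to $\pm1$. Each extreme ray is cut out by $N-1$ linearly independent inequalities of this kind. By Cramer's rule and Hadamard's inequality, it has an integer generator $h$ with values at most $2^{N-1}$.

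Consider a Shannon-type implication. If $I_h(\Sigma)=0$, then $I_h(\tau)=0$. Otherwise $I_h(\Sigma)\ge1$, while $I_h(\tau)\le h(A)\le2^{N-1}$. So $I_h(\tau)\le2^{N-1}I_h(\Sigma)$ on every extreme ray, and hence on the whole cone.

**The contexts.** Let $m=n-10$. We use *address* attributes $1,\dots,m$ and ten *working* attributes $a_i,b_i,c_i,u_i,v_i$, for $i=0,1$. Subscripts of working attributes are read modulo 2.

Put $T=2^m-1$, and list all sets of addresses as $K_0=\emptyset,K_1,\dots,K_T$ in the reflected Gray order ([7]). *Edge* $t$, for $1\le t\le T$, joins $K_{t-1}$ to $K_t$. It flips address $1$ if $t$ is odd, and address $1+\min K_{t-1}$ if $t$ is even. Define

$$\rho_1(K)=\sum_{j\in K,\ j\ne1}2^{-j},\qquad \rho_0(K)=\sum_{j\in K,\ j\ne1+\min K}2^{-j},$$

with $\rho_0(\emptyset)=0$. Both functions are monotone under inclusion. For $\rho_0$, this is clear if the minimum does not change, and a new minimum outweighs all the old terms. Moreover, for $i\equiv t \pmod 2$, we have $\rho_i(K)=\rho_i(K_t)$ iff $K$ is an endpoint of edge $t$. (These functions order two decision-tree matchings of the kind studied in [1].)

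Call edge $t$ *hidden*, *open* or *spent* at $K$ according as $\rho_i(K)$ is less than, equal to or greater than $\rho_i(K_t)$, where $i\equiv t \pmod 2$.

**The premises.** Let $\Sigma$ consist of:

1. the statement $a_1\perp b_1$;
2. for each edge $t$, with endpoints $K$ and $K\cup\{j\}$, the statement $a_tb_t\perp j\mid K$;
3. for $1\le t<T$, the statements (3) in context $K_t$, with $a_t,b_t,a_{t+1},b_{t+1},c_t,u_t,v_t$ in place of $a,b,a',b',c,u,v$.

Proposition 1(b) takes $a_t\perp b_t\mid K_{t-1}$ to $a_t\perp b_t\mid K_t$. Proposition 2 takes the latter to $a_{t+1}\perp b_{t+1}\mid K_t$. Thus $\Sigma\vdash\tau$, where $\tau=(a_T\perp b_T\mid K_T)$.

**The table.** A random vector can be *released* to any upward closed family of nonempty contexts, as in [3]. For each context in the family, split the vector afresh into random summands, one for each address in that context, and store each summand in its address. Suppose that several independent uniform vectors are released in this way. Then the values of a context $K$ determine the vectors released to $K$, and leave the others independent and uniform.

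Take independent uniform $r_t\in\mathbb F_2^{2^{t-1}}$, for $1\le t\le T$. Each working attribute is a list of entries. For each $t$, we put an entry $r_t$ into $a_t$ and into $b_t$. For $t<T$, we write $r_{t+1}=(r',r'')$ and put the entries $r'$, $r_t+r'$ and $r_t+r''$ into $c_t$, $u_t$ and $v_t$. We then add to every entry its own independent uniform *mask*. Finally, we release:

- $r_t$ to the contexts at which edge $t$ is spent;
- the masks of the entries numbered $t$ in $a_t,b_t$ to the contexts at which edge $t$ is not hidden;
- the masks of the entries numbered $t$ in $c_t,u_t,v_t$ to the supersets of $K_t$.

A mask that would be released to the empty context is set to zero. No edge is spent at the empty context.

**The errors.** Condition on the values of a context $K$. An entry whose mask is not released is independent of all other entries taken together, so it affects no error. An entry of $a_i$ or $b_i$ is such noise if its edge is hidden, and is constant if its edge is spent. If its edge $t$ is open, the entry is the uniform vector $r_t$ plus a known shift. Hence the first premise has error $1$, and $I(\tau)=2^{T-1}$.

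Every edge with the parity of $t$ has the same status at both endpoints $K$ and $K\cup\{j\}$ of edge $t$. So the conditional distribution of $a_tb_t$ given $K\cup\{j\}$ depends only on the values of $K$. The premises of the second kind are therefore exact.

Now condition on $K_t$, where $1\le t<T$. The open edges are $t$ and $t+1$. Consider an entry of $c_t$, $u_t$ or $v_t$ numbered $s\ne t$, so that $s\equiv t\pmod 2$. If $K_s\not\subseteq K_t$, this entry is noise. If $K_s\subseteq K_t$, then edges $s$ and $s+1$ are not hidden, by monotonicity. They are not open either, so they are spent, and the entry is constant. Apart from noise, constants and known shifts, the seven attributes thus have the distribution (4). The premises of the third kind are exact.

We obtain $I(\Sigma)=1$ and $I(\tau)=2^{2^m-2}$. ∎

## 5 Binary Attributes

The above construction doubles the dimension of its vectors at each step. One might hope that small value sets restore stability. They do not.

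**Theorem 2.** *There is a constant $C$ such that, for all sufficiently large $m$, some table with at most $3m+C$ binary attributes and at most $2^{C2^m}$ objects satisfies*

$$I(\tau)\ge2^{2^m}I(\Sigma)>0$$

*for some $\Sigma\vdash\tau$ with $|\Sigma|\le C2^m$. Every vector of attribute values occurs in this table.*

*Proof.* The idea is to pass a weak signal about a decision $d$ to many attributes separately, and then to recover a stronger signal from their majority.

All attributes take values $\pm1$. For a set $K$ of attributes, $\chi_K$ denotes their product. Fix an odd $k$ such that the mean absolute value $M$ of a sum of $k$ independent signs is at least $512$. Put $R=M/256\ge2$. Implied constants may depend on $k$.

The *base* attributes are $a,c_1,\dots,c_k$ and $x_{p,0},x_{p,1}$, for $1\le p\le m$. For $0\le s\le L=2^m-1$, with binary digits $s_1,\dots,s_m$ starting from the least significant one, put $B_s=\{x_{p,s_p}:1\le p\le m\}$. Let $\Gamma=R^L$, let $\theta_0$ be a power of two in $(\Gamma^{-2}/2,\Gamma^{-2}]$, and let $\theta_s=R^s\theta_0$. The signal is

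$$G=\sum_{s=0}^{L}\theta_s\,\chi_{B_s}\Bigl(a+\frac{c_1+\dots+c_k}{16}\Bigr).$$

**Links.** A *link* has disjoint sets $X,X'$ of base attributes, a function $v$ of $X$, and its own new attribute $b$. We put $u=\operatorname{sign}v$ and $u'=\chi_{X'}$. A link is used in several *steps*, each with a context $K$ and an amplitude $\theta$. There are $k+m$ links.

- For $1\le l\le k$, take $X=\{a\}$, $X'=\{c_l\}$ and $v=a$. There is a step for every $s$, with $K=B_s$ and $\theta=\theta_s$.
- For $1\le p\le m$, let $Y=\{x_{1,1},\dots,x_{p-1,1},x_{p,0}\}$. Take $X=Y\cup\{c_1,\dots,c_k\}$, $X'=\{a,x_{1,0},\dots,x_{p-1,0},x_{p,1}\}$ and $v=\chi_Y\sum_l c_l$. There is a step for every $s$ whose first zero digit is $s_p$, with $K=B_s\setminus Y$ and $\theta=\theta_s/16$. Note that $KX'=B_{s+1}\cup\{a\}$.

Let $\bar v$ be the uniform mean of $|v|$, which is $1$ or $M$. In every step, averaging $G$ over the attributes outside $KX$ gives $\theta\chi_Kv$. Averaging it over those outside $KX'$ gives $\theta\bar v\chi_Ku'/16$.

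**The table.** For each link $\ell$, put

$$\kappa_\ell=1+\frac{b_\ell(u_\ell+u'_\ell)}4,\qquad F_\ell=\sum_{\text{steps of }\ell}\frac{\theta\chi_K|v_\ell|}{4}.$$

Define a density with respect to the uniform distribution by

$$f=\Bigl(\prod_\ell\kappa_\ell\Bigr)\Bigl(1+dG+d\sum_\ell\frac{b_\ell}{\kappa_\ell}\Bigl(F_\ell-\frac{(u_\ell+u'_\ell)G}{4}\Bigr)\Bigr). \tag{5}$$

Since $\kappa_\ell\ge1/2$ and $\sum_s\theta_s\le2/\Gamma$, the second factor is $1+O(m/\Gamma)$. So $f>0$ for large $m$. Averaging over all link attributes except $b_\ell$ gives

$$\kappa_\ell+dG+d\,b_\ell F_\ell. \tag{6}$$

Averaging over $b_\ell$ as well gives $1+dG$, so $f$ has mean one. After multiplying out, the values of $f$ are dyadic rationals with denominators $2^{O(2^m)}$. Hence $f$ is realized by a table of the stated size.

Fix a step of a link. The context of any other step of this link contains an attribute outside $KXX'$, so its term in $F_\ell$ vanishes on averaging. Also, $u$ and $u'$ have mean zero. By (6), the marginal densities of $(d,b,K,X)$ and $(d,b,K,X')$ are therefore

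$$\Bigl(1+\frac{bu}4\Bigr)\bigl(1+\theta d\chi_Kv\bigr)\qquad\text{and}\qquad\Bigl(1+\frac{bu'}4\Bigr)\Bigl(1+\frac{\theta\bar v\,d\chi_Kb}4\Bigr).$$

Thus the statements

$$d\perp b\mid KX,\qquad d\perp X'\mid Kb \tag{7}$$

hold exactly. By contraction and decomposition, they take $d\perp KX$ to $d\perp Kb$, and then to $d\perp KX'$.

**The derivation.** Let $\Sigma$ consist of $d\perp B_0a$, all statements (7), and

$$c_l\perp\{c_1,\dots,c_{l-1}\}\mid B_sd\qquad(2\le l\le k,\ 0\le s\le L). \tag{8}$$

From $d\perp B_sa$, the first $k$ links give $d\perp B_sc_l$ for each $l$. Proposition 1(d) and (8) give $d\perp B_s\cup\{c_1,\dots,c_k\}$. For $s<L$, one of the remaining links then gives $d\perp B_{s+1}a$. So $\Sigma\vdash\tau$, where $\tau=(d\perp B_La)$.

**The errors.** The marginal density of $(d,B_s,a)$ is $1+\theta_sd\chi_{B_s}a$. Hence $d\perp B_sa$ has error $\Theta(\theta_s^2)$.

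Given $d$ and $B_s$, the attributes $c_l$ have density $1+t\sum_lc_l$, where $|t|=\theta_s/16$. For fixed $s$, the errors of (8) add up to the Kullback–Leibler divergence of this density from $\prod_l(1+tc_l)$. The two densities are close to one and differ by $O(t^2)$. The chi-square bound shows that the divergence is $O(\theta_s^4)$.

Finally, $\sum_s\theta_s^4\le2\Gamma^4\theta_0^4\le2\theta_0^2$. Thus $I(\Sigma)=\Theta(\theta_0^2)$ and $I(\tau)=\Theta(\Gamma^2\theta_0^2)$. Since $\Gamma\ge2^{2^m-1}$, the ratio exceeds $2^{2^m}$ for large $m$. ∎

The loss in Theorem 2 is at least a fixed power of $|U|$. This is optimal up to the exponent. If a statement fails, some frequency differs from its factorized value by at least $|U|^{-2}$, so Pinsker's inequality gives an error of at least $|U|^{-4}$. No error exceeds $\log_2|U|$.

## 6 Pairs of Approximate Bayesian Networks

Both constructions so far use exponentially many premises. In applications, knowledge is more likely to come from a few sparse graphs.

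Let $\mathcal D$ be a DAG on $A$, with parent sets $\pi(a)$. Let $S(\mathcal D)$ be its set of d-separation statements. For any topological ordering, the *recursive list* of $\mathcal D$ states that each $a$ is independent of its other predecessors given $\pi(a)$. The set $S(\mathcal D)$ is the semi-graphoid closure of this list ([13]).

**Definition 4.** The *deficit* of $\mathcal D$ on a table is

$$\delta(\mathcal D)=\sum_{a\in A}H(a\mid\pi(a))-H(A).$$

This is the total error of the recursive list. The DAG is $(H,\varepsilon)$-approximately consistent in the sense of [11] iff $\delta(\mathcal D)\le-\log_2(1-\varepsilon)$. The main theorem of [11] gives $I(\tau)\le\delta(\mathcal D)$ whenever $S(\mathcal D)\vdash\tau$. Forests can also be combined at a moderate cost.

**Proposition 3.** *Let $\mathcal D_1,\dots,\mathcal D_q$ have at most one parent per node. If $\bigcup_iS(\mathcal D_i)\vdash\tau$, then $I(\tau)\le\frac{n^2}2\sum_i\delta(\mathcal D_i)$.*

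*Proof.* In each forest, $\pi(a)$ d-separates the subtree rooted at $a$ from all remaining nodes. These $n$ statements give the recursive list, and each has error at most the deficit. They are saturated, i.e., each mentions all attributes. By [5, Theorem 4.2], a Shannon-type consequence of saturated premises has error at most $n/2$ times their total error. ∎

So the next result is best possible both in the number of networks and in the number of parents.

**Theorem 3.** *There is $c>0$ such that, for all sufficiently large $n$, there are a linear table with $n$ attributes, two DAGs $\mathcal D_1,\mathcal D_2$ with at most two parents per node, and attributes $a,b$, such that:*

- *$\delta(\mathcal D_1)=1$ and $\delta(\mathcal D_2)=0$;*
- *$S(\mathcal D_1)\cup S(\mathcal D_2)\vdash a\perp b$;*
- *$a$ and $b$ are identical columns, and $I(a\perp b)\ge2^{2^{cn}}$.*

Theorem 1, applied to the two recursive lists, shows that only the constant $c$ can be improved. By the scaling from Section 2, with the marking attribute as one more parent of every node, the deficit can also be made smaller than any given threshold without changing the ratio.

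## 7 Proof of Theorem 3

We need one more derived rule.

**Proposition 4.** *Let $X,Z,W,X',Z'$ be disjoint sets of nodes of a DAG $\mathcal D$. Suppose that the nodes of $X'$ have all their parents in $XW$, the nodes of $Z'$ have all their parents in $ZW$, and no node of $XZW$ descends from $X'Z'$. Then $S(\mathcal D)$ and $X\perp Z\mid W$ give $X'\perp Z'\mid W$.*

*Proof.* Take a topological ordering in which $XZW$ precedes $X'$, and $X'$ precedes $Z'$. Its recursive list gives $X'\perp Z\mid XW$ and $Z'\perp X'\mid ZW$. Apply Proposition 1(a) twice. ∎

*Proof of Theorem 3.* We construct a system of attributes that can be assembled from ten copies of itself, with a deficit of one bit. The two networks will feed statements about the assembled system back to the copies. Each round corresponds to one step of a binary counter.

**The counter.** Let $J$ consist of an element $\star$, six *control* elements $(q,x)$ and $3m$ elements $[p,x]$, where $q\in\{0,1\}$, $x\in\{0,1,\#\}$ and $1\le p\le m$. The *configuration* with carry $q$ and word $x_0\dots x_m$ is the set

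$$\{\star,(q,x_0),[1,x_1],\dots,[m,x_m]\}.$$

The five control elements other than $(1,\#)$ are *rules*. For a rule $r=(q,x)$ with $x\in\{0,1\}$, put $q'=qx$ and $x'=q+x\bmod2$. For $r=(0,\#)$, put $q'=1$ and $x'=\#$. Define a partial map $\varphi_r$ on $J$ by

$$r\mapsto\star,\qquad\star\mapsto[m,x'],\qquad[1,y]\mapsto(q',y),\qquad[p,y]\mapsto[p-1,y]\quad(p>1).$$

It is undefined on the other control elements.

If a configuration $S$ contains $r$, then $\varphi_r$ maps it bijectively onto the configuration with carry $q'$ and word $x_1\dots x_mx'$. If $r\notin S$, then $\star\notin\varphi_r(S)$.

Start with carry $1$ and word $0^m\#$. Every $m+1$ steps add one to an $m$-digit binary number, until it overflows. We get a run $S_0,\dots,S_T$ with $T=(m+1)2^m-1$, in which $S_T$ contains $(1,\#)$ and hence no rule.

**Schemes.** Let $\Omega$ be the space of arrays $\omega=(\omega_{t,j})$, where $0\le t\le T$, $j\in S_t$ and $\omega_{t,j}\in\mathbb F_2^{2^{T-t}}$. A *scheme* is a uniform random element $\omega$ of $\Omega$, represented by the attributes

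$$\omega[j]=(\omega_{t,j})_{t:\,j\in S_t}\quad(j\in J),\qquad\omega[d]=\Bigl(\sum_{j\in S_t}\omega_{t,j}\Bigr)_{0\le t\le T}.$$

For $S\subseteq J$, we write $\omega[S]=\{\omega[j]:j\in S\}$.

A *standard* scheme has one more attribute $\omega[z]$, which lists all $\omega[j]$ with $j\in J\setminus\{\star\}$. Since every $S_t$ contains $\star$, the attributes $\omega[d]$ and $\omega[z]$ are independent and together determine $\omega$. The *standard DAG* has these two roots. Both are parents of $\omega[\star]$, and $\omega[z]$ is the only parent of each other $\omega[j]$. This DAG has deficit zero, and it displays

$$\omega[d]\perp\omega[S]\qquad\text{whenever }\star\notin S. \tag{9}$$

**The main block.** Take ten independent standard schemes $\omega^{r,e}$, for rules $r$ and $e=1,2$. Take further independent bits $\xi_j$, for $j\in S_T$. Define

$$\omega^*_{t,j}=\bigl(\omega^{r,1}_{t+1,\varphi_r(j)},\ \omega^{r,2}_{t+1,\varphi_r(j)}\bigr)\quad(t<T),\qquad\omega^*_{T,j}=\xi_j,$$

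where $r$ is the rule in $S_t$. No coordinate is used twice, so $\omega^*$ is a scheme.

The *main block* consists of these eleven schemes. Its DAG contains the ten standard DAGs. The parents of $\omega^*[j]$ are all the $\omega^{r,e}[\varphi_r(j)]$ that are defined. The parents of $\omega^*[d]$ are all the $\omega^{r,e}[d]$.

Given its parents, $\omega^*[j]$ has one unknown bit if $j\in S_T$, and none otherwise. Likewise, $\omega^*[d]$ has one unknown bit, namely $\sum_j\xi_j$. These $|S_T|+1$ bits have joint entropy $|S_T|$. So the DAG of the main block has deficit $1$.

**Links and keys.** Add 21 standard schemes $\alpha,\beta^{r,e},\gamma^{r,e}$. Each forms a block of its own, with the standard DAG, and all blocks are independent. *Side 1* consists of the main block and the $\beta^{r,e}$. *Side 2* consists of $\alpha$ and the $\gamma^{r,e}$. Introduce the 31 links

$$\omega^*\to\alpha,\qquad\alpha\to\beta^{r,e},\qquad\beta^{r,e}\to\gamma^{r,e},\qquad\gamma^{r,e}\to\omega^{r,e}. \tag{10}$$

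Each link joins blocks on opposite sides, and no two links join the same pair of blocks. Each standard scheme is the target of exactly one link. For every link $\mu\to\nu$, add a single attribute $\mu+\nu\in\Omega$, called its *key*.

Each block $E$ is equivalent to a uniform vector $y_E$, and each of its schemes is a surjective linear function of $y_E$. Suppose that a scheme $\mu$ of $E$ is linked, in either direction, to a scheme $\nu$ of $F$. By surjectivity, there is a linear map $L_{FE}$ with $\nu(L_{FE}\,y_E)=\mu(y_E)$. Put $L_{FE}=0$ for unlinked blocks. For $i=1,2$, add an attribute $g_i$ with components

$$g_{i,F}=y_F+\sum_{E\text{ on side }i}L_{FE}\,y_E\qquad(F\text{ on the other side}).$$

It is independent of the blocks on side $i$, and together with them it determines all attributes. For a link between $E$ on side $i$ and $F$, we have

$$\mu+\nu=\nu\Bigl(g_{i,F}+\sum_{E'\ne E}L_{FE'}\,y_{E'}\Bigr), \tag{11}$$

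where $E'$ runs over side $i$. So, on either side, a key can be computed from $g_i$ and the blocks that its link does not touch.

**The networks.** Define $\mathcal D_i$ as follows.

1. The blocks on side $i$ carry their own DAGs, and $g_i$ is a root.
2. The parents of a key are $g_i$ and all attributes of those blocks on side $i$ that its link does not touch.
3. For each link $\mu\to\nu$ leaving side $i$ and each $j\in J\cup\{d\}$, the parents of $\nu[j]$ are $\mu[j]$ and the key. The parents of $\nu[z]$ are the attributes it lists.
4. The parents of $g_{3-i}$ are $g_i$ and all attributes of the blocks on side $i$.
5. In $\mathcal D_2$, the parents of each attribute of $\omega^*$ are $g_2$ and the 22 roots of the blocks on side 2.

Both graphs are acyclic and have $O(m)$ nodes and edges. Every attribute in items 2–5 is a function of its parents; for the keys, this is (11). So $\delta(\mathcal D_i)$ is the sum of the deficits of the blocks on side $i$. Thus $\delta(\mathcal D_1)=1$ and $\delta(\mathcal D_2)=0$.

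**The derivation.** First, every link $\mu\to\nu$ takes $\mu[d]\perp\mu[S]$ to $\nu[d]\perp\nu[S]$. Let $w$ be its key, and let $\mu$ lie on side $i$. In $\mathcal D_i$, the key and the attributes of $\mu$ have disjoint sets of ancestors, so they are d-separated by the empty set. Proposition 1(b) gives $\mu[d]\perp\mu[S]\mid w$, and Proposition 4 gives $\nu[d]\perp\nu[S]\mid w$. In the other DAG, $w$ is d-separated from the attributes of $\nu$ in the same way. So Proposition 1(b) removes $w$.

We now derive

$$\omega^*[d]\perp\omega^*[S_t] \tag{12}$$

by downward induction from $t=T$. For every $r,e$ we have

$$\omega^{r,e}[d]\perp\omega^{r,e}[\varphi_r(S_t)]. \tag{13}$$

If $r\notin S_t$, which is always the case for $t=T$, this is (9). If $r\in S_t$, then $\varphi_r(S_t)=S_{t+1}$, and we pass the induction hypothesis along four links in (10). The ten schemes are mutually independent according to $\mathcal D_1$. So Proposition 1(c) combines the statements (13), and Proposition 4 gives (12).

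Finally, add two attributes $a=b=\sum_{j\in S_0}\omega^*_{0,j}$. In both DAGs, give $a$ the parent $\omega^*[d]$, and give $b$ the parents $\omega^*[S_0]$. The deficits do not change. Proposition 4 and (12) give $a\perp b$, whose error is $H(a)=2^T\ge2^{2^m}$.

**Two parents per node.** Suppose that a node $y$ has parents $p_1,\dots,p_q$ in $\mathcal D_i$, with $q\ge3$. Add new attributes $t_l=(p_1,\dots,p_l)$ for $2\le l<q$, and write $t_1=p_1$. In both DAGs, give $t_l$ the parents $t_{l-1},p_l$. In $\mathcal D_i$, replace the parents of $y$ by $t_{q-1},p_q$.

This changes neither deficit. The only old node with a parent among these new attributes is $y$. So the old recursive lists remain d-separation statements, and the derivation is preserved. Doing this for all nodes of both DAGs adds $O(m)$ attributes. We can therefore choose $m\ge cn$ and pad the table with constant attributes. ∎

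## 8 Conclusions

The one-step estimates of [11] are correct, but they do not make semi-graphoid inference stable in general. Its worst loss factor is $2^{\Theta(2^n)}$, which settles the order of growth left open in [6]. For Bayesian networks, the factor is one for a single network, at most quadratic for any number of forests, and doubly exponential for two networks with two parents per node. A statement obtained by combining networks should therefore be checked against the data.

These are worst-case results, and the tables that attain them are very large. Theorem 2 removes the need for large value sets, while Theorem 3 removes the need for many premises. We do not know whether both can be removed at once.
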